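# Plans without Observations: Incompressibility under an Average-Case Assumption and the Succinctness of Knowledge-Based Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The plans of a classical planning problem may be exponentially long. Bäckström and Jonsson asked whether every solvable STRIPS instance nevertheless has a plan which a program of polynomial size prints with polynomial delay. We show that the answer is negative, assuming an average-case form of $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. Under the same assumption, no representation decodable in time polynomial in the plan length $L$ gives every solvable instance $P$ a plan of size $\mathrm{poly}(|P|)\cdot L^\alpha$, for any $\alpha<1/2$. Knowledge-based programs (KBPs) escape this bound by reasoning at execution time. We prove unconditionally that every solvable STRIPS instance, extended with auxiliary variables and actions, has a KBP of polynomial size which executes a shortest plan with polynomially many tests and auxiliary actions per step. On the instances used in the lower bound, no auxiliary action is needed.

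## 1. INTRODUCTION

A knowledge-based program (KBP) [4] chooses its actions by testing what the agent knows. Each test is a deduction problem, so a KBP is slower to execute than a reactive plan, whose next action is computed in polynomial time. In return it may be much smaller.

Lang and Zanuttini [13] proved that this tradeoff is real, and the comparison with reactive policies is developed further in [18]. In their central example, the agent reads a 3CNF formula through its sensors and must then satisfy it. A small reactive plan of polynomial horizon would thus be a small circuit for 3SAT. A second example in [13] exhausts the memory of any small policy with an execution of doubly exponential length. Neither argument applies to classical planning, where nothing is observed and shortest plans are at most exponentially long. There, a plan is a single word fixed in advance, and one might expect that all reasoning can be done off-line without loss of succinctness.

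Whether this is so is a question of Bäckström and Jonsson [1]: does every solvable STRIPS instance have a plan with a *compact sequential-access representation*? They show that one polynomial-delay algorithm cannot serve all instances unless $\mathsf{P}=\mathsf{NP}$. When each instance may have its own program, they exclude *random* access unless the polynomial hierarchy collapses (see also Liberatore [14] for circuit representations of plans). For sequential access they need the additional requirement that programs be easy to verify, and they leave the unrestricted question open.

The usual methods fail here for two reasons. Guessing a small plan and verifying it, as is done for reactive systems by Fearnley *et al.* [5], yields no collapse, since both verification and plan existence are $\mathsf{PSPACE}$-complete. And a plan without observations has no input, so it cannot be used as a circuit.

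The closest technique is Drucker's direct product theorem [2], which Drucker *et al.* [3] apply to witness compression. It shows that solutions to many instances of SAT cannot always be recovered from a short hint, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. However, these instances are listed in the input, so the lower bound is smaller than the input. We need a bound which exceeds every polynomial in the input. To obtain it, we prove a derandomized counterpart of Drucker's theorem, in which all instances come from one short seed.

Section 3 defines the representations under study. Section 4 gives the lower bounds, and Section 5 the upper bounds for KBPs. Our main results are as follows.

(a) Under an average-case form of $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, no polynomial-time decoder gives every solvable STRIPS instance a plan of size $\mathrm{poly}(|P|)\cdot L^\alpha$ with $\alpha<1/2$. In particular, under this assumption the question of [1] has a negative answer.

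(b) Unconditionally, the same question has a positive answer for KBPs, if auxiliary variables and actions are allowed and each knowledge test counts as one step.

## 2. PRELIMINARIES

A *state* is a valuation of a finite set $X$ of propositional variables, and a *knowledge state* is a nonempty set $M$ of states. We write $M\models\mathbf K\varphi$ if every state of $M$ satisfies $\varphi$. Logarithms are binary.

A *nondeterministic circuit* accepts $x$ if it outputs 1 on $(x,w)$ for some witness $w$. We use the lower bound protocol of Goldwasser and Sipser [7], in its standard form with the coins fixed nonuniformly:

**(GS)** There are nondeterministic circuits of polynomial size which, given a circuit $R$ and an integer $\lambda\ge0$, accept if $R$ has at least $2^\lambda$ satisfying inputs, and reject if it has at most $2^{\lambda-1}$.

Let $C,C'$ be nondeterministic circuits and $\mu$ a distribution on their inputs. We say that $C'$ *$\delta$-complements $C$ under $\mu$* if, with probability at least $1-\delta$ over $x\sim\mu$, exactly one of them accepts $x$.

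DEFINITION 1 (ASSUMPTIONS). *Assumption* (A) *states that there are polynomial-size nondeterministic circuits $C_n$ with $n$ inputs, distributions $\mu_n$ sampled by polynomial-size circuits, and a constant $e$, such that no polynomial-size family of nondeterministic circuits $n^{-e}$-complements $C_n$ under $\mu_n$ for all large $n$. Assumption* (A⁺) *states the same for complementing families of size $2^{n^\beta}$, for some $\beta>0$.*

If no error is allowed, (A) becomes $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. It implies this statement, and we do not know the converse.

Both (A) and (A⁺) follow from Rudich's conjecture that *super-bits* exist [17]. These are generators from $n-1$ to $n$ bits such that no nondeterministic circuit of size $2^{n^\beta}$ accepts random strings noticeably more often than generated ones. Indeed, let $C_n$ accept the range of the generator, and let $\mu_n$ be the even mixture of both distributions. A $\delta$-complement would accept random strings with probability at least $1/2-2\delta$, and generated ones with probability at most $2\delta$.

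## 3. PLANS AND THEIR REPRESENTATIONS

As in [1], a *STRIPS instance* $P$ consists of variables $X$, an initial state $s_0$, a goal $G$, and actions, each with a precondition and an effect. Goals, preconditions and effects are consistent conjunctions of literals. A *plan* is an applicable sequence of actions leading from $s_0$ to a state which satisfies $G$. We assume $s_0\not\models G$. We write $|P|$ for the size of $P$, and $L(P)$ for the length of a shortest plan.

DEFINITION 2 (SEQUENTIAL ACCESS [1]). *Given a function $p$, a* $p$-CSAR *of a plan for $P$ is a Turing machine without input, of size at most $p(|P|)$, which prints the plan using space $p(|P|)$ and time $p(|P|)$ per action.*

The machine may depend on $P$ in an arbitrary way, and its correctness need not be easy to check. Our lower bound holds for a still more liberal notion.

DEFINITION 3 (DECODER). *A* decoder *is a polynomial-time algorithm $D$, which may use polynomial advice. A string $\sigma$ is a* $D$-description *for $P$ if $D(P,\sigma,1^{L(P)})$ is a plan for $P$.*

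EXAMPLE 1. *A shortest plan may be given by recursive macros, by a circuit mapping each time or each state to an action, or by a controller with memory and polynomial-time transitions. Each of these formats has a decoder.*

*KBPs as Plans.*

We use the KBPs of [13], with ontic actions only. An ontic action is a total relation on states, given by a propositional formula. Executing it replaces the knowledge state by its image under this relation. KBPs are built from actions with sequencing, **if** and **while**, and all our branching conditions are atoms $\mathbf K\varphi$. The size of a KBP counts its action occurrences and the symbols in its conditions. A KBP is *valid* if it terminates in a knowledge state satisfying the goal.

To view a STRIPS instance in this setting, we add a variable $ok$, initially true. An action applies its effect if its precondition holds, and otherwise makes $ok$ false. The goal is $\mathbf K(ok\wedge G)$.

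DEFINITION 4 (EXTENSION). *An* extension *of $P$ adds auxiliary variables, whose initial values may be unknown and which the actions of $P$ leave unchanged. It may also add* silent *actions, that is, ontic actions which change auxiliary variables only.*

Erasing the silent actions from the execution of a valid KBP therefore leaves a plan for $P$.

## 4. INCOMPRESSIBILITY

We want every plan to contain the answers to many $\mathsf{NP}$ questions, with few actions per question. A positive answer can be checked from a witness. Checking a negative answer by enumeration, as in [1], would lengthen the plan enough for the decoder to find the answer itself. We use a census argument instead (cf. [15]): the goal states how many answers are positive.

Let $V$ be a circuit with index inputs $i_0,\dots,i_{t-1}$, witness inputs $g_1,\dots,g_r$, and gates $g_{r+1},\dots,g_q$ of fan-in at most two, listed in topological order with output $g_q$. An index $i<2^t$ is *positive* if $V(i,w)=1$ for some $w$.

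DEFINITION 5 (TALLY INSTANCE). *For $0\le c\le2^t$, the instance $P(V,c)$ has variables $i_0,\dots,i_t$, $c_0,\dots,c_t$, $g_1,\dots,g_q$ and $p_1,\dots,p_{q+2}$. Initially only $p_1$ is true. Each action has a stage $k$. It requires $p_k\wedge\neg i_t$ and causes $\neg p_k\wedge p_{k+1}$, where $p_{q+3}$ means $p_1$. The actions are as follows.*

- *For $k\le r$, one action sets $g_k$ to 0 and another sets it to 1.*
- *For $r<k\le q$ and each valuation of the inputs of $g_k$, one action requires this valuation and sets $g_k$ accordingly.*
- *For $k=q+1$, the action* skip *requires $\neg g_q$. For $0\le j\le t$, the action* count$_j$ *requires $g_q\wedge c_0\wedge\dots\wedge c_{j-1}\wedge\neg c_j$ and flips $c_0,\dots,c_j$.*
- *For $k=q+2$ and $0\le j\le t$, one action requires $i_0\wedge\dots\wedge i_{j-1}\wedge\neg i_j$ and flips $i_0,\dots,i_j$.*

*The goal is that $i_t$ is true and that $c_0,\dots,c_t$ encode $c$. If $c$ is the number of positive indices, we call $P(V,c)$ a* tally instance.

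PROPOSITION 1. *A tally instance is solvable, and its size is polynomial in that of $V$. Each of its plans consists of $2^t$ rounds of $q+2$ actions, and round $i$ contains a* count *action if and only if $i$ is positive.*

PROOF. Round $i$ chooses some $w$, evaluates $V(i,w)$, adds the result to the counter, and increments $i$. The variable $i_t$ becomes true after exactly $2^t$ rounds, and no action is applicable afterwards. Only positive rounds can increment the counter, and each of them can do so. Hence the goal is met exactly when all of them do. □

We can now state our main result.

PROPOSITION 2. *Assume* (A). *For every decoder $D$, every $k$ and every $\alpha\in[0,1/2)$, infinitely many tally instances $P$ have no $D$-description of length at most*
$$|P|^k\cdot L(P)^\alpha .$$
*Under* (A⁺), *there is $\gamma>0$ such that $|P|^k$ can be replaced with $2^{|P|^\gamma}$.*

The idea is to let a tally instance ask $T$ questions generated from a short seed. If all such instances have short descriptions, then a typical answer is predicted by the majority of the descriptions which give the preceding answers correctly. A nondeterministic circuit cannot compute this majority, because it can only prove that sets are large. We show that, for a suitable position, the average logarithm of the number of remaining descriptions hardly depends on the question asked there. This average can then be given as advice, and lower bounds suffice.

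PROOF. Suppose that all but finitely many tally instances have descriptions of length at most $g(|P|)L(P)^\alpha$, for a nondecreasing function $g\ge1$. By adding a finite table to $D$, we may suppose that there is no exception.

Let $C_n,\mu_n,e$ be as in Definition 1. By Proposition 10 in the Appendix, in order to $n^{-e}$-complement $C_n$ under $\mu_n$, it suffices to $\eta$-complement polynomially many circuits under the uniform distribution. For large $n$, these circuits have size at most $n^a$ and we can take $\eta=n^{-a}$, where $a$ is independent of $D$ and $g$.

Proposition 9 in the Appendix, applied with $N=n^a$ and $B=g(n^{ad})$, provides such complements, where $d$ is an absolute constant. The resulting circuit has size $(n\cdot g(n^{ad}))^{O(1)}$. If $g$ is a polynomial, this contradicts (A). If $g(z)=2^{z^\gamma}$ with $\gamma<\beta/(ad)$, it contradicts (A⁺). □

PROPOSITION 3. *Under* (A), *for every polynomial $p$, there is a solvable STRIPS instance none of whose plans has a $p$-CSAR. Under* (A⁺), *this also holds for $p(z)=2^{z^\gamma}$, for some $\gamma>0$. In both cases it can be taken to be a tally instance.*

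PROOF. Let $D$ read $\sigma$ as a padded machine, run it for $|\sigma|\cdot L(P)$ steps, and return the first $L(P)$ actions printed. All plans of a tally instance have length $L(P)$. Hence a $p$-CSAR of any of them gives a $D$-description of length $O(p(|P|))$. Now apply Proposition 2 with $\alpha=0$, decreasing $\gamma$ slightly. □

Some assumption is needed for both results. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, a decoder can find a shortest plan without any description. If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, a small circuit maps each state to the first action of a shortest plan, and this gives a CSAR.

Tally instances also give the negative answer under either of two worst-case assumptions, which concern exponential resources.

PROPOSITION 4. *Suppose that for some polynomial $p$, every tally instance has a plan with a $p$-CSAR. Then every language in $\mathsf{NP}$, on inputs of length $n$,*

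1. *is decidable in time $2^n\mathrm{poly}(n)$ with polynomial advice, and*
2. *has circuits of size $2^{n/2}\mathrm{poly}(n)$.*

PROOF. Let $V$ be a verifier for the language, with the input as its index. For the first claim, take the CSAR as advice, and on input $i$ run it until the end of round $i$. For the second, store in a table its configuration at the start of every $2^{\lceil n/2\rceil}$-th round. The circuit looks up the last stored configuration preceding round $i$, and simulates at most $2^{\lceil n/2\rceil}$ rounds. Configurations have polynomial size, so the bound follows. □

Note that $n$ is the length of the input. Both conclusions would hold even for languages whose witnesses have length $n^{100}$.

## 5. SUCCINCTNESS

We first show that the plans of tally instances are generated by small KBPs which use exactly the original actions.

PROPOSITION 5. *Every tally instance $P$ has an extension without silent actions for which there is a valid KBP of size $O(|P|^2)$, with a single loop and atomic branching conditions.*

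PROOF. Add variables $v_1,\dots,v_q$, about which nothing is known initially. Let $\chi$ be the conjunction of $v_q$ and of the gate equations of $V$, with each $g_k$ replaced by $v_k$. The KBP repeats one round while $\mathbf K\neg i_t$ holds. At stage $k\le r$ it extends a witness, in the manner of [13]:

> **if** $\mathbf K\neg\big(\chi\wedge v_k\wedge\bigwedge_{j<k}(v_j\leftrightarrow g_j)\big)$ **then** set $g_k$ to 0 **else** set $g_k$ to 1 **endif**

At each later stage it tests the preconditions in turn and takes the only applicable action.

At all times the original variables are known, and every valuation of $v_1,\dots,v_q$ is possible. Hence the displayed condition fails exactly when $(g_1,\dots,g_{k-1},1)$ extends to a witness for the current index. By induction on $k$, every positive round builds a witness, so the KBP is valid. There are $r$ conditions of size $O(q)$, and the rest has size $O(|P|)$. □

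Under (A), Propositions 2 and 5 separate KBPs from every polynomial-time decoder, on problems with deterministic actions and no observation.

With silent actions, the upper bound extends to all of classical planning. The use of a knowledge state as memory comes from [12]. The difficulty here is to keep the delay polynomial.

PROPOSITION 6. *Every solvable STRIPS instance $P$ has an extension of size $\mathrm{poly}(|P|)$ with a valid KBP of size $\mathrm{poly}(|P|)$ of the form* **while** $\mathbf K\neg G$ **do** $\pi$ **endwhile**. *The body $\pi$ is while-free, each of its executions takes exactly one action of $P$, and these actions form a shortest plan.*

PROOF. A silent action which moves a copy of the state to an unknown successor performs one layer of breadth-first search in the knowledge state. With two copies, the agent can find the midpoint of a path between two known states. The KBP runs one such search for each power of two, slightly ahead of the execution. The construction and the schedule are given in Appendix B. □

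This proposition bounds the number of tests, but not their cost. Each test amounts to one call to a SAT solver, on a formula of size polynomial in $|P|$ and in the number of steps already taken. Under (A), Proposition 2 shows that these calls cannot always be compiled away while keeping the size polynomial in $|P|$ and the total time polynomial in $|P|$ and $L(P)$.

## 6. CONCLUSION

Under an average-case assumption, small and fast plan representations do not always exist, even in classical planning. On-line deduction removes the obstacle. The table summarizes the bounds, where $k$ is arbitrary, $\alpha<1/2$, and lower bounds hold for infinitely many instances.

| representation | instances | size | assumption |
|---|---|---|---|
| any decoder | tally | $>\lvert P\rvert^kL^\alpha$ | (A) |
| any decoder | tally | $>2^{\lvert P\rvert^\gamma}L^\alpha$ | (A⁺) |
| KBP with auxiliary variables | tally | $O(\lvert P\rvert^2)$ | none |
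| KBP with auxiliary variables and silent actions | all solvable | $\mathrm{poly}(\lvert P\rvert)$ | none |

We have not derived the lower bound from $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$ alone. It also remains open whether (A) excludes the exponents $\alpha\in[1/2,1)$.

# APPENDIX

## A. INCOMPRESSIBILITY

The questions are generated by the design of Nisan and Wigderson [16], added bitwise to a pairwise independent sequence. This way of combining generators is due to Impagliazzo and Wigderson [10].

PROPOSITION 7. *Let $m,t\ge1$ and $T=2^t$. There is a map $(y,i)\mapsto x_i(y)\in\{0,1\}^m$, defined for $0\le i<T$ and for seeds $y$ of $O(m^2+mt)$ bits, such that:*

1. *it is computed by a circuit of size $\mathrm{poly}(m,t)$;*
2. *for a uniform seed, $x_0,\dots,x_{T-1}$ are uniform and pairwise independent;*
3. *for each $j$ there is a bijection $(x,w)\mapsto y_j(x,w)$ from a set $\{0,1\}^m\times W_j$ to the seeds, with $x_j(y_j(x,w))=x$, such that for fixed $w$ and $i\ne j$, the string $x_i(y_j(x,w))$ depends on fewer than $t$ bits of $x$.*

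PROOF. Take a field $\mathbb F$ of characteristic two with $m\le|\mathbb F|\le2m$, and distinct elements $e_1,\dots,e_m$. Identify $i$ with its vector of $t$ bits, and let $\psi_i$ be the polynomial with these coefficients. A seed consists of a table $u:\{1,\dots,m\}\times\mathbb F\to\{0,1\}$, a binary $m\times t$ matrix $R$, and a vector $b\in\{0,1\}^m$. Bit $k$ of $x_i(y)$ is
$$u(k,\psi_i(e_k))\oplus(Ri\oplus b)_k .$$

The first claim is clear. The second holds even for fixed $u$, because $(Ri\oplus b,\,Rj\oplus b)$ is uniform when $i\neq j$.

For the third, let $w$ consist of $R$, $b$, and all entries of $u$ except the $m$ entries $u(k,\psi_j(e_k))$. Given $w$, the $k$-th missing entry is determined by bit $k$ of $x$. It is read by $x_i$ only if $\psi_i(e_k)=\psi_j(e_k)$. This happens for fewer than $t$ values of $k$, since the two polynomials are distinct and have degree less than $t$. □

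The next proposition is the core of the proof. Conditioning on correct earlier answers comes from direct product proofs such as [2]. Checking a prover against an average given as advice comes from [6].

PROPOSITION 8. *Let $f:\{0,1\}^m\to\{0,1\}$, and let $E:\{0,1\}^\ell\to\{0,1\}^T$ be a circuit of size $S$ whose range contains*
$$Z(y)=\big(f(x_0(y)),\dots,f(x_{T-1}(y))\big)$$
*for every seed $y$. Then there is a nondeterministic circuit of size $\mathrm{poly}(m,T,\ell,S)$ which, for all but a fraction $(t^2\ell^2+2^{14}\ell)/T$ of the strings $x$, accepts $x$ if and only if $f(x)=0$.*

PROOF. For a word $v$, let $\#(v)$ be the number of strings $\sigma$ such that $E(\sigma)$ begins with $v$. Let $v_j(y)$ consist of the first $j$ bits of $Z(y)$. Over a uniform seed, define the random variables
$$F_j=\log\#(v_j)\quad(0\le j\le T),\qquad \Delta_j=F_j-F_{j+1}\quad(0\le j<T).$$
We have $\ell=F_0\ge\dots\ge F_T\ge0$, the last inequality by hypothesis. Thus $\Delta_j\ge0$ and $\sum_j\Delta_j\le\ell$ for every seed.

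*Choosing a position.* For a real function $U$ of the seed, write $\|U\|^2=\mathbb E[U^2]$ and
$$\Pi_jU=\mathbb E[U\mid x_j]-\mathbb E[U].$$
This is the orthogonal projection onto the functions of $x_j$ with mean zero. By pairwise independence, these $T$ subspaces are mutually orthogonal, so
$$\sum_{j<T}\|\Pi_jU\|^2\le\|U\|^2. \tag{1}$$

Since $F_j$ varies with $j$, we apply (1) through a dyadic decomposition, as in the Rademacher–Menshov inequality. Let $\mathcal I$ be the set of dyadic subintervals of $\{0,\dots,T-1\}$ of lengths $1,2,\dots,2^{t-1}$, and let $\Delta_I=\sum_{i\in I}\Delta_i$. For $j<T$, the set $\{0,\dots,j-1\}$ is a disjoint union of at most $t$ members of $\mathcal I$, and $F_j=\ell-\sum_{i<j}\Delta_i$. By the Cauchy–Schwarz inequality,
$$\|\Pi_jF_j\|^2\le t\sum_{I\in\mathcal I}\|\Pi_j\Delta_I\|^2 .$$
For intervals of one given length, the numbers $\Delta_I$ are nonnegative with sum at most $\ell$, so their squares sum to at most $\ell^2$. Summing over $j$ and using (1), we get
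$$\sum_{j<T}\|\Pi_jF_j\|^2\le t\sum_{I\in\mathcal I}\mathbb E[\Delta_I^2]\le t^2\ell^2 .$$
We can therefore fix a position $j$ with
$$\|\Pi_jF_j\|^2+2^{14}\,\mathbb E[\Delta_j]\le(t^2\ell^2+2^{14}\ell)/T. \tag{2}$$

Put $\theta=\mathbb E[F_j]$, and call $x$ *good* if
$$\big|\mathbb E[F_j\mid x_j=x]-\theta\big|\le1\quad\text{and}\quad\mathbb E[\Delta_j\mid x_j=x]\le2^{-14}.$$
Since $x_j$ is uniform, Markov's inequality bounds the fraction of strings which are not good by the left side of (2).

*Separating the two answers.* Let $\Lambda=\log\#(v_j0)$ if $\#(v_j0)>0$, and $\Lambda=-10$ otherwise. If $f(x_j)=0$, then $\Lambda=F_j-\Delta_j$. If $f(x_j)=1$, then
$$\#(v_j0)=2^{F_j}(1-2^{-\Delta_j})\le2^{F_j}\Delta_j .$$
In this second case, $\Delta_j\le2^{-10}$ implies $\Lambda\le F_j-10$; when the count is zero, this follows from $F_j\ge0$. As $\Lambda\le F_j$ always holds, the second case gives $\Lambda\le F_j-10+2^{14}\Delta_j$ for every value of $\Delta_j$. For good $x$ we conclude that
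$$\begin{aligned}
f(x)=0&\implies\mathbb E[\Lambda\mid x_j=x]\ge\theta-2,\\
f(x)=1&\implies\mathbb E[\Lambda\mid x_j=x]\le\theta-8 .
\end{aligned}\tag{3}$$

*Building the circuit.* The expectation in (3) is the mean of $\Lambda(y_j(x,w))$ over $w\in W_j$, and $-10\le\Lambda\le\ell$. Let $J=(m+1)(\ell+10)^2$. By Hoeffding's inequality and a union bound over all $x$, there are $w_1,\dots,w_J$ such that for every $x$, the average of the numbers
$$\Lambda_k(x)=\Lambda(y_j(x,w_k)),\qquad k=1,\dots,J,$$
is within 1 of this mean.

For each $k$, every bit of the word $v_j(y_j(x,w_k))$ depends on fewer than $t$ bits of $x$, by Proposition 7. This word can thus be computed from $x$ with at most $T$ stored tables of at most $T$ entries each.

On input $x$, the circuit computes these $J$ words and guesses integers $\lambda_k\in\{-10\}\cup\{0,\dots,\ell\}$. For each $\lambda_k\ge0$, it checks with (GS) the claim that $\#(v_j0)\ge2^{\lambda_k}$, where $v_j$ is the $k$-th word. It accepts if all checks succeed and
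$$\sum_k\lambda_k\ge\lceil J(\theta-4)\rceil .$$

Let $x$ be good. If $f(x)=0$, the guesses $\lambda_k=\lfloor\Lambda_k(x)\rfloor$ pass the checks. By (3), their average is at least $\theta-2-1-1$, so $x$ is accepted. If $f(x)=1$, any guesses which pass satisfy $\lambda_k\le\Lambda_k(x)+1$. Their average is at most $\theta-8+1+1$, so $x$ is rejected. □

PROPOSITION 9. *There is an absolute constant $d$ with the following property. Fix a decoder $D$ and $\alpha\in[0,1/2)$. Let $N\ge2$ and $B\ge1$, and suppose that every tally instance $P$ with $|P|\le N^d$ has a $D$-description of length at most $B\cdot L(P)^\alpha$. Then for $0<\delta<1$, every nondeterministic circuit $C$ of size at most $N$ is $\delta$-complemented under the uniform distribution by one of size $(NB/\delta)^{O(1)}$.*

PROOF. Let $C$ have $m\le N$ inputs, and let $f(x)=1$ exactly when $C$ accepts $x$. Consider any $t$ with $1\le t\le N$. For a seed $y$, let $V_y(i,w)=C(x_i(y),w)$. These circuits differ only in the constants which hold $y$, so they share the same $q=N^{O(1)}$. Their tally instances have size at most $N^d$ for an absolute constant $d$, and their plans have length $L=T(q+2)$.

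Define a circuit $E$ whose input consists of a seed $y$, a number $c\le T$, and a string $\sigma$ of length at most $BL^\alpha$, padded to a fixed length. It builds $P(V_y,c)$ and runs $D$ on this instance with $\sigma$ and $1^L$. It then outputs, for each round, whether the result contains a *count* action in that round. On malformed data it outputs zeros. The advice of $D$ for all relevant lengths is built in.

This circuit has size $(NBT)^{O(1)}$, and it has $\ell\le N^{O(1)}BT^\alpha$ inputs. By the hypothesis and Proposition 1, its range contains every $Z(y)$. Proposition 8 gives a complement of $C$ of size $(NBT)^{O(1)}$, with error at most
$$N^{d'}B^2\,2^{-(1-2\alpha)t}$$
for a constant $d'$.

Let $t$ be the least positive integer for which this expression is at most $\delta$. Then $2^t=(NB/\delta)^{O(1)}$. If $t\le N$, we are done. Otherwise $m<t$, and the truth table of $1-f$ gives a circuit within the required size. □

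It remains to pass from the uniform distribution to samplable ones. We adapt the hashing reduction of Impagliazzo and Levin [9] to nondeterministic circuits.

PROPOSITION 10. *Let a nondeterministic circuit $C$ and a sampler for $\mu$ both have size at most $N$, and let $0<\delta<1$. There are at most $N+1$ nondeterministic circuits of size $\mathrm{poly}(N/\delta)$, and $\eta=\Omega((\delta/N)^3)$, with the following property. If each of them is $\eta$-complemented under the uniform distribution in size $S$, then $C$ is $\delta$-complemented under $\mu$ in size $\mathrm{poly}(S,N/\delta)$.*

PROOF. Let $Q$ be the set accepted by $C$, and let the sampler use $r\le N$ random bits. For $0\le k\le r$, apply (GS) with $\lambda=r-k$ to the set of random strings which produce $x$. This gives a polynomial-size nondeterministic circuit accepting a set $Q_k$ with
$$\{x:\mu(x)\ge2^{-k}\}\subseteq Q_k\subseteq\{x:\mu(x)>2^{-k-1}\}.$$
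In particular $|Q_k|\le2^{k+1}$. For $x$ in the support of $\mu$, let $\kappa(x)$ be the least $k$ with $x\in Q_k$. Then $\kappa(x)\ge k$ implies $\mu(x)\le2^{1-k}$.

Let $b$ be the least integer with $3(r+1)2^{-b}\le\delta$, and let $\eta=2^{-3b}/3$. The $k$-th circuit takes a binary affine map $h$ into $\{0,1\}^{k+b}$ and a value $v$, and accepts if $v\in h(Q\cap Q_k)$. Let $C'_k$ be an $\eta$-complement of it, and let $\mathrm{Err}_h$ be the set of values $v$ such that $C'_k$ is wrong on $(h,v)$.

We bound the probabilities of two events, for a uniform $h$ and $x\sim\mu$.

- *$x\notin Q$ and $h(x)\in h(Q\cap Q_k)$.* By a union bound, this has probability at most $2^{k+1}2^{-k-b}=2^{1-b}$.
- *$\kappa(x)\ge k$ and $h(x)\in\mathrm{Err}_h$.* Let $\nu_h(v)=\mu\{x:\kappa(x)\ge k,\ h(x)=v\}$. Pairwise independence gives $\mathbb E_h\sum_v\nu_h(v)^2\le2^{1-k}+2^{-k-b}\le3\cdot2^{-k}$. Moreover $\mathbb E_h|\mathrm{Err}_h|\le\eta2^{k+b}$. By the Cauchy–Schwarz inequality, the event has probability at most $\sqrt{3\eta2^b}=2^{-b}$.

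For each $k$, fix a map $h_k$ for which the two events have total $\mu$-probability at most $3\cdot2^{-b}$. With probability at least $1-\delta$, the string $x$ avoids both events for every $k$.

The final circuit guesses $k$, checks that $x\in Q_k$, and checks that $C'_l$ accepts $(h_l,h_l(x))$ for all $l\le k$. Suppose that $x$ avoids all the events. If $x\notin Q$, the guess $k=\kappa(x)$ succeeds. If $x\in Q$, any guess with $x\in Q_k$ satisfies $k\ge\kappa(x)$. Hence the check for $l=\kappa(x)$ is performed, and it fails. □

## B. SUCCINCTNESS

We prove Proposition 6. The recursion on midpoints follows Hirschberg [8], and the idea of spreading the work for all scales over time is taken from hash chain traversal [11].

*The path to be followed.* Let $P$ have $n$ variables, so that $L=L(P)<2^n$. Let $s^*$ be the last state of some shortest plan. Consider the graph whose vertices are a sink $\bot$ and the pairs $(s,\tau)$ with $0\le\tau\le4\cdot2^n$. It has the following edges:

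- from $(s,\tau)$ to $(s',\tau+1)$, if $\tau<L$ and an applicable action leads from $s$ to $s'$;
- from $(s^*,\tau)$ to $(s^*,\tau+1)$, if $L\le\tau<4\cdot2^n$;
- from every vertex to $\bot$.

Vertices are encoded with $O(n)$ bits, and unused codes also lead to $\bot$. The edge relation is then total, and it has a formula of polynomial size.

Put $v_0=(s_0,0)$, and $v_{b2^n}=(s^*,b2^n)$ for $b=1,\dots,4$. For $h=n,\dots,1$, let $v_{(2b+1)2^{h-1}}$ be the vertex with the least code which is the midpoint of a path from $v_{b2^h}$ to $v_{(b+1)2^h}$. By induction, such a path always exists. Hence $(v_\tau)$ is a path, and its first $L$ edges give a shortest plan.

*Finding a midpoint.* For each $h=1,\dots,n$, we add two registers $Y_h,Z_h$, each holding a vertex, and three silent actions:

- *load*$_h$ copies into $Y_h$ a register whose value is known;
- *step*$_h$ nondeterministically replaces $Y_h$ by one of its successors;
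- *copy*$_h$ copies $Y_h$ into $Z_h$.

Suppose that the agent loads $u$, takes $2^{h-1}$ steps, copies, and takes $2^{h-1}$ more steps. The possible values of $(Z_h,Y_h)$ are then exactly the pairs $(z,y)$ such that there are paths of length $2^{h-1}$ from $u$ to $z$ and from $z$ to $y$. Other actions may be interleaved freely, since they are total and leave these two registers unchanged.

Let $U$ and $W$ be registers with known values, where $U$ holds the target vertex. The condition
$$\mathbf K\neg(Y_h=U\wedge Z_h\le W)$$
fails exactly when some midpoint has code at most $W$. Binary search therefore finds the least midpoint with $O(n)$ tests.

*The schedule.* Let $b_h(\tau)=\lfloor\tau/2^h\rfloor$. We maintain the following invariant. At the start of iteration $\tau<L$, registers with known values hold $\tau$ and the vertices
$$v_{(b_h(\tau)+j)2^h}\qquad(0\le h\le n,\ 0\le j\le3).$$
For $\tau=0$, these $4(n+1)$ vertices are part of the initial state of the extension.

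Iteration $\tau$ first takes an action of $P$ leading from $v_\tau$ to $v_{\tau+1}$. Both vertices are stored at level $h=0$.

Then, for each $h\ge1$, it performs one step of the search for the midpoint between $v_{(b_h(\tau)+2)2^h}$ and $v_{(b_h(\tau)+3)2^h}$. Both endpoints are stored at level $h$. This search occupies the $2^h$ iterations during which $b_h$ is constant. It loads before its first step, copies after step $2^{h-1}$, and runs the binary search after its last step.

Finally, the iteration restores the invariant. Level $h$ changes only if $\tau+1=a2^h$ for an integer $a$. In that case $h<n$, and the only new vertex needed is $v_{(a+3)2^h}$. There are two cases.

- If $a$ is odd, then $b_{h+1}(\tau)=(a-1)/2$. The vertex is already stored at level $h+1$, with $j=2$.
- If $a$ is even, then $b_{h+1}(\tau)=a/2-1$. The search at level $h+1$ has endpoints $v_{(a+2)2^h}$ and $v_{(a+4)2^h}$, and it has just finished. Its result is the required vertex.

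*The size.* Apart from the searches, an iteration only performs polynomial-time computations on registers with known values. We implement them by circuits, with one auxiliary variable and one deterministic silent action per gate. A branching on a computed bit $z$ uses the condition $\mathbf Kz$, and the binary searches are unrolled. The body of the loop is therefore while-free and of polynomial size, and the extension has polynomial size as well.

The original variables are always known, and the plan followed is a shortest one. Hence $\mathbf K\neg G$ first fails after exactly $L$ iterations, at which point $\mathbf K(ok\wedge G)$ holds. □
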